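# The Montée and the Range of Isotropic Covariances on Generalized Spaces and Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a complete Riemannian manifold of dimension $n\ge2$. We consider continuous covariances and variograms on $M$ that depend only on the geodesic distance. We prove that they are constant beyond the injectivity radius in three cases: when they satisfy a Dini condition of order $1/2$ at the origin, when $M$ is a Riemannian product, and when $n\ge3$ and the cut locus avoids one degenerate configuration. The last case includes, for $n\geq3$, all symmetric spaces, compact homogeneous spaces and manifolds without conjugate points. On surfaces the order $1/2$ is sharp. In particular, every such covariance on $\mathbb S^d\times\mathbb R^k$ is a constant plus a function supported in $[0,\pi]$. The proof uses Matheron's montée along small curves and surfaces.

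## 1 Introduction

### 1.1 Context

This paper concerns the distance over which an isotropic random field can be correlated. López de Prado, Peron and Porcu (2022) study the montée and descente of positive definite functions $\varphi(\cos\theta,t)$ on the generalized space $\mathbb S^d\times\mathbb R^k$, where $\theta$ is the great circle distance and $t$ the Euclidean one. We begin with the functions that depend only on the distance $\rho=(\theta^2+t^2)^{1/2}$ of that space, and then allow a general manifold. There are three motivations.

a) Composing a familiar model with the geodesic distance is the most direct way to build a covariance on the globe cross time, on a rotation group, or on a Grassmannian.

b) Compact support is usually imposed for computational reasons. We show that the geometry often forces it.

c) Dimension walks are mainly used to construct covariances. Here the montée shows which covariances cannot exist.

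### 1.2 Literature Review

Schoenberg (1938, 1942) characterized the isotropic covariances on Euclidean spaces and on spheres. In dimension $n$ they have $\lfloor(n-1)/2\rfloor$ derivatives at interior distances. For spheres this is due to Ziegel (2014); see Ge (2026) for optimality in even dimensions. Berg and Porcu (2017) characterized the positive definite functions $\varphi(\cos\theta,t)$.

For other manifolds, the negative results known to us concern particular families. Morozova and Chentsov (1968), Hjorth et al. (2002), Kokkendorff (2007) and Venet (2016b) found obstructions to $\rho$ being a variogram. Feragen et al. (2015) showed that the Gaussian model is valid at all bandwidths only on Euclidean space. Li (2026) studies geodesic Matérn models on positive definite matrices.

The closest work is Venet (2016a). He proved that no positive power of $\rho$ is a variogram on a cylinder, or on a product containing a minimal closed geodesic. His configurations on many parallel circles anticipate the averaging used below.

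### 1.3 The Problem, and Our Contribution

We ask what the geometry imposes on *all* isotropic covariances, with no parametric form and no monotonicity. Theorem 4.2 shows that, in the three cases listed in the abstract, they are constant beyond the injectivity radius. Theorem 4.1 extends the Schoenberg–Ziegel differentiability theorem to all complete manifolds. Theorem 4.4 shows that surfaces do need a condition at the origin.

In dimension $n\ge3$ one case remains open: variograms that fail the Dini condition, on the manifolds called *twisted* in Section 4.2. We know no twisted manifold, but we have not proved that none exists.

Section 2 gives the background and Section 3 introduces the montée on a manifold. Section 4 states the results, and Appendix A contains the proofs.

## 2 Notations and Background

Throughout, $M$ is a smooth, connected, complete Riemannian manifold without boundary, of dimension $n\ge2$. Its distance is $\rho$, its injectivity radius is $\iota\in[0,\infty]$, and its diameter is $D\in(0,\infty]$.

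Let $\mathcal V(M)$ be the class of continuous functions $\gamma$ on the range of $\rho$ such that $\gamma(0)=0$ and
$$\sum_{i,j}a_ia_j\gamma(\rho(x_i,x_j))\le0\qquad\text{whenever }\sum_i a_i=0 .$$
These are the isotropic variograms. If $f$ is continuous and $f\circ\rho$ is positive definite, then $f(0)-f\in\mathcal V(M)$. Results on $\mathcal V(M)$ therefore apply to covariances.

By Schoenberg's embedding theorem, each $\gamma\in\mathcal V(M)$ comes with a continuous map $\Phi$ from $M$ to a separable real Hilbert space such that
$$\|\Phi(x)-\Phi(y)\|^2=2\gamma(\rho(x,y)).\tag{2.1}$$
We put $\omega(t)=\max_{s\le t}\gamma(s)$. The *Dini condition* is
$$\int_0^{\varepsilon}t^{-3/2}\gamma(t)\,dt<\infty\qquad\text{for some }\varepsilon>0.\tag{2.2}$$
It holds if $\gamma(t)=O(t^\beta)$ with $\beta>1/2$. By (2.1), $\gamma(t)\le2\gamma(s)+2\gamma(t-s)$ for $0<s<t$. Averaging over $s$ shows that (2.2) implies $\omega(t)=o(\sqrt t)$.

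The letter $C$ denotes constants that may change from line to line.

### 2.1 Some Useful Facts

**Cut vectors** (Sakai, 1996). Let $SM$ be the unit tangent bundle. For $v\in S_xM$, put $c(v)=\sup\{t:\rho(x,\exp tv)=t\}$. The map $c:SM\to(0,\infty]$ is continuous, with infimum $\iota$ and supremum $D$. Hence it takes every value in $(\iota,D)$.

If $c(v)<\infty$, we call $v$ a *cut vector* and put
$$\Psi(v)=(x,\exp c(v)v).$$
Its *multiplicity* $m(v)\le n-1$ is the dimension of the space of Jacobi fields that vanish at the times $0$ and $c(v)$. The function $m$ is upper semicontinuous, and it equals the order of vanishing of the Jacobi determinant at $c(v)$. If $m(v)=0$, a second minimal geodesic joins the two points. Reversing the geodesic gives a cut vector with the same $c$ and $m$.

**First variation.** Let a minimal geodesic from $x$ to $y\ne x$ have initial and final unit velocities $v$ and $w$. For small $\xi,\eta$,
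$$\rho(\exp_x\xi,\exp_y\eta)\le\rho(x,y)-\langle v,\xi\rangle+\langle w,\eta\rangle+C(|\xi|^2+|\eta|^2),\tag{2.3}$$
where $C$ is locally uniform in $(x,y)$. Suppose that $\rho$ is smooth on a submanifold $\Sigma\subset M\times M$ through $(x,y)$. Then (2.3) gives, for *every* minimal geodesic from $x$ to $y$,
$$d(\rho|_\Sigma)(\xi,\eta)=-\langle v,\xi\rangle+\langle w,\eta\rangle,\qquad(\xi,\eta)\in T_{(x,y)}\Sigma.\tag{2.4}$$

**Averaging operators** (Hörmander, 1985, §25.3; Sogge, 2017, §§6.2–6.3). Let $a\in C_c^\infty(M\times M)$. Let $\psi$ be real and smooth near the support of $a$, and suppose that there
$$\det\begin{pmatrix}0&\psi_y\\ \psi_x&\psi_{xy}\end{pmatrix}\ne0.\tag{2.5}$$
If $b$ is a symbol of order $\mu$ on $\mathbb R$, the kernel $a(x,y)\int e^{i\tau(\psi(x,y)-t)}b(\tau)\,d\tau$ defines a bounded operator between Sobolev spaces
$$H^s\longrightarrow H^{s-\mu+(n-1)/2}\tag{2.6}$$
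for every real $s$, locally uniformly in $t$.

**Sard's theorem** (Federer, 1969, 3.4.3). A smooth map sends the set where its rank is at most one to a set of Hausdorff dimension at most one.

## 3 An Account of the Montée

Matheron's montée integrates over flat directions (Matheron, 1965). For two directions and a compactly supported continuous $f$, it reads
$$\int_{\mathbb R^2}f\big(\sqrt{t^2+|\xi|^2}\big)\,d\xi=2\pi\int_t^\infty uf(u)\,du .$$
Up to normalization this is the operator of Gneiting (2002), and the operator $I_2$ of López de Prado et al. (2022). The right side is differentiable in $t^2$, however rough $f$ is. Thus averaging a field over planes makes it differentiable across them. We need a local form of this fact.

### 3.1 The Montée on Manifolds

Let $j\in\{1,2\}$. A *$j$-plate* is a smooth map $x(\xi,\delta)$ from a neighbourhood of the origin in $\mathbb R^j\times\mathbb R$ into $M$, such that $x(\cdot,0)$ is an immersion and $\partial_\delta x(\xi,0)$ is normal to it for every $\xi$.

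Fix a smooth even probability density $\chi$ supported in the unit ball of $\mathbb R^j$, and put $\chi_\ell(\xi)=\ell^{-j}\chi(\xi/\ell)$. The increment of the montée is
$$Z=\int\big[\Phi(x(\xi,\delta))-\Phi(x(\xi,0))\big]\chi_\ell(\xi)\,d\xi .$$

**Lemma 3.1.** *For each plate there is a constant $C$ such that, if $\gamma\in\mathcal V(M)$ and $0<C\delta\le\ell\le1/C$, then*
$$\|Z\|^2\le C\delta\,\omega(C\ell)+\begin{cases}C\delta^2\ell^{-2}\,\omega(C\ell),&j=2,\\[2pt] C\delta^2\ell^{-1}\int_\delta^{3\ell}\omega(Cs)s^{-2}\,ds,&j=1.\end{cases}$$

## 4 The Range within the Class $\mathcal V(M)$

### 4.1 Differentiability

**Theorem 4.1.** *Every $\gamma\in\mathcal V(M)$ has $\lfloor(n-1)/2\rfloor$ continuous derivatives on $(0,D)$. Under (2.2) it has $\lfloor n/2\rfloor$.*

### 4.2 The Range on Manifolds

We first describe the configuration that has to be excluded. For a cut vector $v$ with $\Psi(v)=(x,y)$, let $\Gamma(v)\subset S_xM$ be the set of initial velocities of all minimal geodesics from $x$ to $y$.

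A manifold of dimension $n\ge3$ is *twisted* if there is a nonempty open set $U$ of cut vectors with the following three properties.

1. $m=n-2$ on $U$.
2. For each $v\in U$, the set $\Gamma(v)$ is a whole round $(n-2)$-sphere. In other words, the minimal geodesics leave $x$ along a circular cone.
3. For each $x$, the axis of this cone is constant on no nonempty open subset of $U\cap S_xM$.

**Theorem 4.2.** *Let $\gamma\in\mathcal V(M)$. Then $\gamma$ is constant on the distances $t\ge\iota$ in each of the following cases:*

*(a) $\gamma$ satisfies the Dini condition (2.2);*

*(b) $M$ is a Riemannian product of two manifolds of positive dimension;*

*(c) $n\ge3$ and $M$ is not twisted.*

**Theorem 4.3.** *Let $n\ge3$. Then $M$ is not twisted in each of the following cases:*

*(i) the cut vectors of multiplicity $n-2$ have empty interior, as when $M$ has no conjugate points;*

*(ii) for a dense set of points $x$, the identity component of the isotropy group fixes a subspace of $T_xM$ of dimension at most one, as for the metrics $dt^2+w(t)^2g_{\mathbb S^{n-1}}$;*

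*(iii) $M$ is a symmetric space;*

*(iv) $M$ is compact and homogeneous.*

**Remark.** Let $M$ be as in (b) or (c). If $\iota<D$, then no strictly monotone model is valid on $M$. This excludes the exponential, Gaussian, Matérn and Cauchy covariances and the power variograms, for all values of their parameters. If $\iota=0$, the only continuous isotropic covariances are the constants. An example is a hyperbolic three-manifold with a cusp.

The order $1/2$ in (a) cannot be lowered on surfaces.

**Theorem 4.4.** *On a complete hyperbolic Möbius band there is a continuous covariance $f\circ\rho$, with $f(0)-f(t)=O(\sqrt t)$, that is not constant on $[\iota,\infty)$.*

### 4.3 The Range on Generalized Spaces

**Corollary 4.5.** *Let $d,k\ge1$ and let $f$ be continuous on $[0,\infty)$. Then $f\circ\rho$ is positive definite on $\mathbb S^d\times\mathbb R^k$ if and only if $f=a+f_0$, where $a\ge0$ is a constant, $f_0$ vanishes on $[\pi,\infty)$, and $f_0\circ\rho$ is positive definite.*

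*Write the Fourier transform of $f_0(|\cdot|)$ on $\mathbb R^{k+1}$ as $h(|\cdot|^2)$. For $d=1$, the last condition is equivalent to $h\ge0$. For $d=3$, it is equivalent to $h(u)\ge h(u+4)$ for all $u\ge0$.*

In particular, the range $\pi=\iota$ is attained on $\mathbb S^1\times\mathbb R^k$.

## Appendix A

**Proof of Lemma 3.1.** Fix $|\xi|\le\ell$, a unit vector $\vartheta\in\mathbb R^j$, and $\alpha,\beta\in\{0,1\}$. Put $w(s)=\chi_\ell(\xi+s\vartheta)$ and
$$q(s)=\rho\big(x(\xi,\alpha\delta),x(\xi+s\vartheta,\beta\delta)\big),\qquad I_{\alpha\beta}=\int_0^{3\ell}\gamma(q(s))w(s)s^{j-1}ds .$$
By (2.1) and polar coordinates, $\|Z\|^2$ is the integral of $I_{01}+I_{10}-I_{00}-I_{11}$ against $\chi_\ell(\xi)\,d\xi\,d\vartheta$. It suffices to bound $I_{\alpha\beta}-I_{00}$ uniformly.

Let $q_0$ be the function $q$ at $\delta=0$. Then $q_0(s)/s$ and $k(s)=(q_0^2)'(s)/s$ are smooth and positive. The function $q^2$ is smooth in all its variables. Its $\delta$-derivative at $\delta=0$ is $O(s^2)$, because $\partial_\delta x$ is normal to the plate. Therefore
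$$q^2=q_0^2+\delta s^2E_1+\delta^2E_2$$
with $E_1,E_2$ smooth.

Take a large constant $K$. For $K\delta\le s\le3\ell$, define $\sigma(s)$ by $q_0(\sigma)=q(s)$. Then
$$|\sigma-s|\le C(\delta s+\delta^2/s)\le C\delta,\qquad\sigma\ge s/2 .$$
Differentiation gives $\sigma k(\sigma)\sigma'=sk(s)+O(\delta s)$. Hence $\sigma\sigma'=s(1+O(\delta))$.

Substitute $\sigma(s)$ for the variable of integration in $I_{00}$, noting that $w$ vanishes beyond $2\ell$. Both integrands then contain the factor $\gamma(q(s))\le\omega(Cs)$. Since $|w|\le C\ell^{-j}$ and $|w'|\le C\ell^{-j-1}$, the remaining factors satisfy
$$\big|w(\sigma)\sigma^{j-1}\sigma'-w(s)s^{j-1}\big|\le C\ell^{-j}s^{j-1}\Big(\delta+\frac{\delta^2}{\ell s}+(2-j)\frac{\delta^2}{s^2}\Big).$$
Integration over $[K\delta,3\ell]$ gives the stated bound. The omitted initial intervals contribute at most $C(\delta/\ell)^j\omega(C\delta)$, which that bound absorbs. ∎

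**Proof of Theorem 4.1.** Let $t_0\in(0,D)$. Choose $x_0,y_0$ at distance $t_0$ in the interior of a longer minimal geodesic. Near $(x_0,y_0)$ the function $\rho$ is smooth. It satisfies (2.5) there, because its mixed Hessian normal to the geodesic is, up to sign, the inverse of the Jacobi matrix.

Take a smooth $a\ge0$ supported in a small neighbourhood of $(x_0,y_0)$ and positive at that point. Let $\Lambda_{u,v}(t)$ be the density of the image of the measure $a(x,y)u(x)v(y)\,dx\,dy$ under $\rho$. Apply (2.6) with $b(\tau)=\tau^i$, $i\le N$. For smooth $u,v$ this gives
$$\|\Lambda_{u,v}\|_{C^N}\le C\|u\|_{H^s}\|v\|_{H^{s'}}\qquad\text{if }N\le\tfrac{n-1}2+s+s'.\tag{A.1}$$
The norms are taken after multiplication by fixed cutoffs. By approximation, (A.1) extends to all $u\in H^s$ and $v\in H^{s'}$ when $s,s'\ge0$.

Let $u_i$ be the coordinates of $\Phi$ in an orthonormal basis. Then
$$\gamma(\rho(x,y))=\tfrac12\|\Phi(x)\|^2+\tfrac12\|\Phi(y)\|^2-\sum_iu_i(x)u_i(y).$$
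The first two terms give smooth densities by (A.1), since one factor is constant.

We always have $\sum_i\|u_i\|_{H^0}^2<\infty$. Under (2.2) we also have $\sum_i\|u_i\|^2_{H^{1/4}}<\infty$. Indeed, the squared Gagliardo seminorms on a small ball sum to a multiple of
$$\iint\gamma(\rho(x,x'))\,\rho(x,x')^{-n-1/2}\,dx\,dx'<\infty .$$
Summing (A.1) over $i$ shows that $\gamma\Lambda_{1,1}\in C^N$ for the stated $N$. Finally, $\Lambda_{1,1}$ is smooth and positive near $t_0$. ∎

Theorem 4.2 needs three lemmas. Let $p_1,p_2$ be the projections of $M\times M$. A *ridge* at $(x,y)$ is a submanifold $\Sigma\ni(x,y)$ such that

- $\rho|_\Sigma$ is smooth,
- $p_1|_\Sigma$ is a submersion at $(x,y)$, and
- two distinct minimal geodesics join $x$ to $y$.

Part (i) of the first lemma is close to Warner's (1965) analysis of regular conjugate points.

**Lemma A.1.** *(i) Suppose that $m$ is a positive constant on an open set $U$ of cut vectors. Then $c$ is smooth on $U$, and $\Psi$ has constant rank $2n-1-m$ there. The image of a small neighbourhood of $v\in U$ is a ridge at $\Psi(v)$.*

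*(ii) Every neighbourhood of a cut vector $v_0$ contains a vector $v$ such that $\Psi(v)$ carries a ridge of dimension at least $2n-1-m(v_0)$.*

*Proof.* (i) The continuous function $c$ is a simple zero of the $(m-1)$-th time derivative of the Jacobi determinant. It is therefore smooth.

Fix $x$ and put $y(v)=\exp c(v)v$ on $U\cap S_xM$. For $u\perp v$, let $J_u$ be the Jacobi field with $J_u(0)=0$ and $J_u'(0)=u$. Then
$$dy(u)=J_u(c)+dc(u)\,w,$$
where $w$ is the final velocity, and the two terms are orthogonal. The spaces $K_v=\{u:J_u(c)=0\}$ form a smooth distribution of rank $m$.

We claim that $dc$ vanishes on $K_v$. Otherwise there is a curve $v(s)$, tangent to $K$, along which $c$ increases strictly. The curve $y(v(s))$ has speed $\frac{d}{ds}c(v(s))$. Follow the geodesic of $v(0)$ to its cut point, and then follow this curve. The resulting path has length $c(v(s))=\rho(x,y(v(s)))$. So it is a minimal geodesic that extends the first one past its cut point, which is impossible.

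Thus $\ker d\Psi=K_v$, and the local image of $\Psi$ is a submanifold. It is a ridge because $\rho\circ\Psi=c$, the map $p_1\circ\Psi$ is the bundle projection, and the fibres of $\Psi$ have positive dimension.

(ii) By semicontinuity, the neighbourhood contains a nonempty open set on which $m$ is a constant at most $m(v_0)$. By (i), we may assume that this constant is zero.

Then $E(v,t)=(x,\exp tv)$ is a diffeomorphism near a point of the graph $t=c(v)$. Work in a chart there. Take a point just below the graph, and let $B$ be the largest open ball about it that misses the graph. We have $\rho\circ E=t$ on $\overline B$, and $\partial B$ touches the graph at some $(v,c(v))$.

Put $\Sigma=E(\partial B)$. Since $m(v)=0$, two minimal geodesics join the pair $\Psi(v)$. Call their end velocities $v_i,w_i$. By (2.4), the vector $(v_2-v_1,w_1-w_2)$ is normal to the hypersurface $\Sigma$. As $w_1\ne w_2$, the map $p_1|_\Sigma$ is a submersion at $\Psi(v)$. ∎

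Given smooth maps $x(\xi,\delta)$ and $y(\eta,\delta)$ into $M$, put
$$R_{\alpha\beta}=\rho\big(x(\xi,\alpha\delta),y(\eta,\beta\delta)\big),\qquad\Box F(R)=F(R_{00})+F(R_{11})-F(R_{10})-F(R_{01}).$$

**Lemma A.2.** *Let $\Sigma$ be a ridge at $(x(0,0),y(0,0))$, and let $v_1,v_2$ be initial velocities of minimal geodesics joining this pair. Suppose that the map $(\xi,\eta,\delta)\mapsto(x(\xi,\delta),y(\eta,\delta))$ is tangent to $\Sigma$ at the origin, and put $e=\partial_\delta x(0,0)$. Then, for small $\delta>0$ and $|\xi|,|\eta|\le\ell$ small,*
$$\Box R\ge\delta\langle v_1-v_2,e\rangle-C(\ell^2+\delta^2).$$

*Proof.* Put $e'=\partial_\delta y(0,0)$. Let $A(\xi,\eta)$ be the first order expansion of $\rho|_\Sigma$ in the variables $\xi,\eta$. All the relations below hold up to $O(\ell^2+\delta^2)$.

The pairs defining $R_{00}$ and $R_{11}$ lie within that distance of $\Sigma$, and $\rho$ is Lipschitz. So (2.4) gives
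$$R_{00}=A,\qquad R_{11}=A-\delta\langle v_2,e\rangle+\delta\langle w_2,e'\rangle .$$
Apply (2.3) and (2.4) to the first geodesic for $R_{10}$, and to the second for $R_{01}$:
$$R_{10}\le A-\delta\langle v_1,e\rangle,\qquad R_{01}\le A+\delta\langle w_2,e'\rangle .$$
Combining the four relations proves the lemma. ∎

Suppose that both maps are plates, with increments $Z$ and $Z'$. By (2.1),
$$-\langle Z,Z'\rangle=\iint\Box\gamma(R)\,\chi_\ell(\xi)\chi_\ell(\eta)\,d\xi\,d\eta.\tag{A.2}$$
The four numbers $R_{\alpha\beta}$ differ by $O(\delta)$. Hence, where $\gamma$ is $C^1$, we have uniformly
$$\Box\gamma(R)=\gamma'(R_{00})\,\Box R+o(\delta).\tag{A.3}$$

**Lemma A.3.** *Let $\Sigma$ be a ridge at $(x,y)$ with $\dim\Sigma\ge n+j$. Let $\gamma\in\mathcal V(M)$ be $C^1$ near $r=\rho(x,y)<D$. If $j=2$, or if $j=1$ and (2.2) holds, then $\gamma'(r)=0$.*

*Proof.* By counting dimensions, there are $j$-dimensional spaces $P\subset T_xM$ and $P'\subset T_yM$ with $P\times P'\subset T_{(x,y)}\Sigma$. Let $v_1\ne v_2$ be initial velocities of minimal geodesics, and put $e=(v_1-v_2)/|v_1-v_2|^2$. By (2.4), $e\perp P$. Choose $e'$ with $(e,e')\in T_{(x,y)}\Sigma$. After subtracting its component in $P'$, we have $e'\perp P'$.

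Take plates at $x$ and $y$ tangent to $P$ and $P'$, with normal velocities extending $e$ and $e'$. Let $\ell^2=\kappa\delta$, where $\kappa>0$ is small and fixed, and let $\delta\to0$. Lemma A.2 gives $\Box R\ge\delta/2$. By (A.2) and (A.3),
$$|\langle Z,Z'\rangle|\ge\tfrac12|\gamma'(r)|\,\delta-o(\delta).$$
On the other hand, Lemma 3.1 gives $\|Z\|^2+\|Z'\|^2=o(\delta)$. For $j=2$ this uses only $\omega(t)\to0$. For $j=1$ it uses $\omega(t)=o(\sqrt t)$, which makes the integral term $o(\delta^{3/2}/\ell)$. The Cauchy–Schwarz inequality now forces $\gamma'(r)=0$. ∎

**Proof of Theorem 4.2, parts (a) and (c).** Put $j=1$ in case (a) and $j=2$ in case (c). By Theorem 4.1, $\gamma\in C^1(0,D)$. Suppose that the conclusion fails. Then $\gamma'$ has no zero on some nonempty open interval $J\subset(\iota,D)$. The set $W=c^{-1}(J)$ is open and nonempty. By Lemmas A.1(ii) and A.3, we have $m\ge n-j$ on $W$.

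*Step 1: $m$ is not identically $n-1$ on $W$.* Otherwise $\Psi$ is locally constant on each $W\cap S_xM$, by Lemma A.1(i). A nonempty level set is then open and closed in $S_xM$, so it is all of $S_xM$. Thus all geodesics from some $x$ are minimal up to one point $y$, at a distance $r\in J$.

It follows that $\rho(x,z)+\rho(z,y)=r$ for every $z\in M$. Adding the triangle inequalities through $x$ and through $y$ gives $\rho(z,z')\le r$ for all $z,z'$. This contradicts $r<D$.

Part (a) follows. In case (c), the set $U=\{v\in W:m(v)=n-2\}$ is open and nonempty.

Let $v\in U$, let $\Psi(v)=(x,y)$, and let $\Sigma$ be the ridge of Lemma A.1(i). It has dimension $n+1$. Reversal of geodesics is a diffeomorphism of $U$, so $p_2|_\Sigma$ is also a submersion. Write the kernels of $dp_2$ and $dp_1$ on $\Sigma$ as $\mathbb RX\times0$ and $0\times\mathbb RY$, with $X,Y$ smooth and of unit length.

*Step 2: $\Gamma(v)$ is a whole round sphere with axis $X$.* By reversal, it suffices to prove the corresponding statement for the set $\Gamma'$ of final velocities at $y$. By (2.4), $\Gamma'$ lies in a sphere $S=\{w:|w|=1,\ \langle w,Y\rangle=\text{const}\}$. It has at least two points, so $S$ has dimension $n-2$.

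Near $y$, the cut locus of $x$ has two-dimensional Hausdorff measure zero. Indeed, the vectors of multiplicity $n-2$ contribute countably many curves. At those of multiplicity $n-1$ the map $\exp_x$ has rank one, and Sard's theorem applies.

Hence there are $(s_i,\varepsilon_i)\to0$, with $\varepsilon_i>0$ and $s_i/\varepsilon_i\to0$, such that the spheres
$$\{\exp_y(s_iY+\varepsilon_i\vartheta):\ |\vartheta|=1,\ \vartheta\perp Y\}$$
miss the cut locus. Let $N_i(\vartheta)$ be the gradient of $\rho(x,\cdot)$ on the $i$-th sphere, in normal coordinates at $y$. It is continuous in $\vartheta$.

Suppose that $\vartheta_i\to\vartheta$ and $N_i(\vartheta_i)\to w$ along a subsequence. Then $w\in\Gamma'$. Add the inequality (2.3) at $y$ to the same inequality at the moving point, and divide by $\varepsilon_i$. In the limit, $w$ minimizes $\langle\cdot,\vartheta\rangle$ over $\Gamma'$.

Let a bar denote normalized projection to $Y^\perp$. If $\overline w=\vartheta$, then $w$ is also the unique maximizer on $S$, and $\Gamma'$ is a single point. So $\overline w\ne\vartheta$. For large $i$, the map $\overline N_i:\mathbb S^{n-2}\to\mathbb S^{n-2}$ is therefore defined and has no fixed point. It is homotopic to the antipodal map, and hence onto. Passing to the limit gives $\Gamma'=S$.

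*Step 3: the axis.* If the derivative of the axis along $S_xM$ were nonzero at some point of $U$, then $M$ would be twisted. So, locally, $X$ depends only on $x$.

Consider the preimages in $\Sigma$ of the integral curves of $X$. They are surfaces on which both $p_1$ and $p_2$ have rank one. Each is therefore locally a product of two curves.

Take $v_1\ne v_2$ close to $v$ in its fibre of $\Psi$, and choose $(e,e')$ tangent to $\Sigma$ with $\langle v_1-v_2,e\rangle=1$. The surfaces through a curve with this velocity give two families of curves with
$$(x(\xi,\delta),y(\eta,\delta))\in\Sigma\qquad\text{for all small }\xi,\eta,\delta .$$
After reparametrizations of the form $\xi\mapsto\xi+\delta a(\xi)$, both families are $1$-plates.

Apply Lemma A.2, with $\ell=0$, at each base point $(x(\xi,0),y(\eta,0))$. For the two geodesics use local sections of $\Psi$ through $v_1$ and $v_2$. The constants are locally uniform, so $\Box R\ge\delta/2$ for all small $\xi,\eta$ and $\delta>0$.

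Now fix a small $\ell$ and let $\delta\to0$. The integral term in Lemma 3.1 is $o(\delta)$. So (A.2) and (A.3) give $|\gamma'(\rho(x,y))|\le C\omega(C\ell)$, with $C$ independent of $\ell$. Letting $\ell\to0$ contradicts the choice of $J$. ∎

**Proof of Theorem 4.2, part (b).** Let $M=M_1\times M_2$. We may assume that $\iota=\iota_1<\infty$, and we have $D^2=D_1^2+D_2^2$.

Take a ridge of $M_1$ at a pair at distance $r$. If $M_1$ is a circle, the antipodal pairs form one. Lemma A.2 gives curves $x_\delta,y_\delta$ in $M_1$ whose four distances satisfy $\Box R\ge\delta/2$.

Let $L<D_2$, and let $\zeta$ be a unit speed geodesic of $M_2$ that is minimal on a neighbourhood of $[0,L]$. For $0<t<L$, use the plates $(x_\delta,\zeta(\xi))$ and $(y_\delta,\zeta(t+\eta))$. Put
$$g(\theta,t)=\gamma\big(\sqrt{\theta^2+t^2}\big),\qquad g_\ell(\theta,\cdot)=g(\theta,\cdot)*\chi_\ell*\chi_\ell .$$
For $t>2\ell$, a change of variable shows that $g_\ell$ is smooth in $\theta$ near $r$. Moreover, $\partial_\theta g_\ell(r,\cdot)$ is the mollification of the distribution $rt^{-1}\partial_tg(r,t)$. This is clear for smooth $\gamma$, and it passes to uniform limits.

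By (A.2), $-\langle Z,Z'\rangle=\Box g_\ell(R,t)$. The norms of $Z$ and $Z'$ do not depend on $t$. Letting $\delta\to0$ in Lemma 3.1 gives
$$|\partial_\theta g_\ell(r,t)|\le C\omega(C\ell)$$
uniformly in $t$. Letting $\ell\to0$ shows that $g(r,\cdot)$ is constant on $(0,L)$.

Thus $\gamma$ is constant on $(r,(r^2+D_2^2)^{1/2})$. By Lemma A.1(ii), the available $r$ are dense among the finite cut times of $M_1$. These open intervals therefore cover $(\iota,D)$. ∎

**Proof of Theorem 4.3.** Part (i) follows from the definition. For the other parts, suppose that $M$ is twisted, and take $v\in U\cap S_xM$.

By Lemma A.1(i), the cut points of the vectors near $v$ in $S_xM$ form a regular curve $y(s)$. The corresponding spheres $\Gamma_s$ vary continuously, by (2.4). They are disjoint, because a vector has only one cut point. Two nearby spherical caps of equal radius have intersecting boundaries. So the radius of the cap bounded by $\Gamma_s$ is strictly monotone in $s$.

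An isometry near the identity that fixes $x$ permutes these spheres and preserves the radii. Hence the identity component $H$ of the isotropy group fixes each axis and each $y(s)$.

(ii) Choose $x$ in the dense set. The axis is then constant, a contradiction.

(iii) If the rank is at least three, every geodesic lies in a flat of dimension three. Then $m\le n-3$, and (i) applies. Otherwise, since $n\ge3$, the local Euclidean factor has dimension at most one, and (ii) applies.

(iv) Let $G$ be the identity component of the isometry group. Then $\widetilde M=G/H$ is a finite Riemannian cover of $M$. We identify the two near $x$.

The equivariant maps $\phi_s(gH)=gy(s)$ are coverings of $M$, and $V_s=d\phi_s^{-1}\partial_s\phi_s$ is a nonzero invariant vector field on $\widetilde M$. Near $x$, the graph of $\phi_s$ lies in the ridge, and $\rho$ has a constant value $r(s)$ on it. For $v\in\Gamma_s$ with final velocity $w$, (2.4) gives
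$$d\phi_s^{\,T}w=v,\qquad\langle v,V_s\rangle=r'(s).$$
After shrinking the interval, no $\Gamma_s$ is a great sphere. Then $r'\ne0$, and we take $s=r$. Now $\Gamma_r=\{v:\langle v,V_r\rangle=1\}$, and $|V_r|>1$ is strictly monotone.

Let $g_r$ be the metric pulled back by $\phi_r$, and let $Q_r(v)=|d\phi_r^{-T}v|^2$ be its dual. Since $Q_r=1$ on $\Gamma_r$, the form $Q_r-\langle\cdot,V_r\rangle^2$ vanishes on the cone $|v|^2=\langle v,V_r\rangle^2$. Hence, for some $\lambda=\lambda(r)>0$,
$$Q_r(v)=\lambda|v|^2+(1-\lambda)\langle v,V_r\rangle^2 .$$

We have $\partial_rg_r=\mathcal L_{V_r}g_r$. An invariant field on the compact space $\widetilde M$ has zero divergence and constant length, in any invariant metric. So $\partial_rQ_r$ has zero trace relative to $Q_r$, both on the whole space and on $V_r^\perp$. The second trace gives $\lambda'=0$. The first shows that $\lambda^{n-1}(\lambda+(1-\lambda)|V_r|^2)$ is constant. Therefore $\lambda=1$, and every $V_r$ is a Killing field.

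On $U$, the function $c$ is the first conjugate time, which isometries of $\widetilde M$ preserve. Its level sets determine the fields $V_r$. So the flow of each $V_r$ preserves all the others, and they span an abelian algebra $\mathfrak z$ of Killing fields of constant length.

Identify $\mathfrak z$ with its values at $x$. The integral curves of its elements are geodesics. Hence $\exp_x:\mathfrak z\to\widetilde M$ is an orbit map, with discrete stabilizer. Since $\Gamma_r$ is connected, $\exp_x(r\Gamma_r)$ is one point of $\widetilde M$. Differences of points of $r(\Gamma_r\cap\mathfrak z)$ thus lie in the stabilizer.

The axis is not constant, so $\dim\mathfrak z\ge2$, and $\Gamma_r\cap\mathfrak z$ is a sphere of dimension $\dim\mathfrak z-2$. Discreteness forces $\dim\mathfrak z=2$. It also forces the difference of the two points of $r(\Gamma_r\cap\mathfrak z)$ to be independent of $r$. This nonzero difference is orthogonal to $V_r$. So the axis is constant after all, a contradiction. ∎

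**Proof of Theorem 4.4.** Write the metric of the hyperbolic plane as $\cosh^2t\,ds^2+dt^2$, with distance $d$. Let $M$ be its quotient by $g(s,t)=(s+2L,-t)$. Then $\iota=L$. Let $\Delta\ge0$ be the Laplacian of $M$, and let $\varphi_\mu$ be the radial eigenfunction of the plane with eigenvalue $\mu\ge0$ and $\varphi_\mu(0)=1$. It satisfies $|\varphi_\mu|\le1$ and $1-\varphi_\mu(t)\le\mu t^2/4$.

Let $A_s(t)$ be the area common to two hyperbolic discs of radius $s$ whose centres are at distance $t$. Put
$$f_0(t)=\int_0^{L/2}s^{-5/2}A_s(t)\,ds .$$
This function vanishes for $t\ge L$. Since $A_s(0)-A_s(t)\le C\min(s^2,st)$, we have $f_0(0)-f_0(t)=O(\sqrt t)$.

The kernel $A_s\circ\rho$ represents $b_s(\Delta)^2$, where $b_s(\mu)=2\pi\int_0^s\varphi_\mu(t)\sinh t\,dt$. We have $b_s(\mu)\ge s^2$ when $s^2\mu\le1$. Therefore, as quadratic forms,
$$f_0\circ\rho\ge C^{-1}(1+\Delta)^{-5/4}.\tag{A.4}$$

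Take a nonzero $f_1\in C_c^\infty(L,L+\varepsilon)$, and write
$$f_1(\rho(x,y))=\sum_{i\in\mathbb Z}f_1(d(x,g^iy))-T(x,y).$$
The sum represents a function of $\Delta$ that is $O((1+\mu)^{-2})$.

The remainder $T$ is supported where two lifts of $y$ lie within $L+\varepsilon$ of $x$. For small $\varepsilon$, this is a small neighbourhood of the compact set of opposite pairs on the closed geodesic $t=0$. There we may write $x=(s,t)$, with the two lifts $(s'+L,t')$ and $(s'-L,-t')$ at distances $d_1$ and $d_2$. Then $T=f_1(\max(d_1,d_2))$. So $T$ is locally a smooth function plus a smooth multiple of $|\psi|$, where
$$\psi=\tfrac12(\cosh d_1-\cosh d_2)=\sinh L\cosh t\cosh t'\sinh(s'-s)-\sinh t\sinh t'.$$
At $t=t'=0$ and $s=s'$, the determinant (2.5) has modulus $\sinh^2L\ne0$.

Up to a smooth term, $|\psi|$ is given by a symbol of order $-2$. By (2.6), the compactly supported kernel $T$ maps $H^{-5/4}$ into $H^{5/4}$ when $\varepsilon$ is small. Hence $f_1\circ\rho\ge-C(1+\Delta)^{-5/4}$.

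By (A.4), the function $f=Kf_0+f_1$ gives a positive definite kernel for large $K$. It equals $f_1$ on $[L,\infty)$. ∎

**Proof of Corollary 4.5.** Here $\iota=\pi$. If $f\circ\rho$ is positive definite, Theorem 4.2(b) gives $f=a+f_0$ with $f_0$ vanishing on $[\pi,\infty)$.

By Berg and Porcu (2017) and Abel summation, $f\circ\rho$ is positive definite exactly when all its Gegenbauer coefficient functions are positive definite on $\mathbb R^k$. Those of $f_0\circ\rho$ are compactly supported, so their Fourier transforms are continuous. The constant $a$ contributes only an atom at the origin. Both parts must therefore be nonnegative separately. The converse is immediate.

For $d=1$, the transform of the $i$-th coefficient is a positive multiple of $h(i^2+|\eta|^2)$. For $d=3$, we have $2C_i^1(\cos\theta)\sin^2\theta=\cos i\theta-\cos(i+2)\theta$. So the transform is a positive multiple of
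$$h(i^2+|\eta|^2)-h\big(i^2+|\eta|^2+4(i+1)\big).$$
In both cases the condition for $i=0$ is the stated one, and it implies all the others. ∎
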